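# How Much Can Precision-Recall Training Gain over Reweighted Maximum Likelihood? Tight Bounds for Gaussian Models of Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The PR-divergences of Verine et al. let a user train a generative model for a chosen trade-off between precision and recall. A much simpler option is to reweight the modes of the data and maximize the likelihood. We determine how much the first approach can gain over the second, at the population level, when the model is a Gaussian with unrestricted mean and covariance and the target is a mixture of $k$ log-concave modes in $\mathbb R^d$. For every Gaussian, a single reweighted maximum likelihood fit matches its whole precision-recall curve, up to a loss $\varepsilon$ in recall and a factor $e^t$ in the trade-off parameter. For small $\varepsilon$, the best worst-case value of $t$ is $\Theta(\min(k,d)\log^2(1/\varepsilon))$. For a fixed number of modes, the gain is therefore bounded independently of the dimension and of the position of the modes. The upper bound uses the slicing theorem and the recent proof of the Kannan–Lovász–Simonovits conjecture. For Gaussian modes we need neither: the factor is at most $\varepsilon^{-k}$, and it can reach $\varepsilon^{-(k-1)+o(1)}$ as $\varepsilon\to0$ when $d\ge k$.

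## 1 Introduction

A generative model that cannot represent its target must divide its errors between sample quality (precision) and coverage (recall). Verine, Negrevergne, Pydi and Chevaleyre [1] made this choice explicit. They attach a divergence $\mathcal D_{\lambda\text{-PR}}$ to each trade-off parameter $\lambda$, and minimizing it optimizes the corresponding point of the precision-recall (PR) curve. They contrast this with heuristics such as instance selection, which change the data and keep the loss, and which have no guarantee on the PR curve.

They also express the Kullback–Leibler divergence as an integral of PR-divergences. Maximum likelihood (ML) thus optimizes one particular average of the curve. An average says little about individual points, and in high dimension the precisions of two reasonable models can differ exponentially. This raises a first question.

**Question 1.** *Can the trade-offs reached by PR-divergence training also be reached by maximum likelihood, after reweighting the modes of the data?*

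There is reason to doubt it. Even a Gaussian model has of order $d^2$ parameters, while reweighting $k$ modes offers only $k-1$ degrees of freedom. If the answer is approximately positive, we also want the size of the gap.

**Question 2.** *How much can PR-divergence training gain over the best reweighting?*

We answer both questions for Gaussian models, that is, for affine normalizing flows. Our contributions are the following.

- We show that when the modes are log-concave, the entire PR curve of any Gaussian is matched by one reweighted ML fit. The loss is $\varepsilon$ in recall and a factor $\exp(Ck\log^2(2/\varepsilon))$ in $\lambda$ (Theorem 4.5). No separation between the modes is needed.
- We improve the factor to $\varepsilon^{-k}$ for Gaussian modes, and to $1/\varepsilon$ for Gaussian modes with a common covariance.
- We construct targets on which PR-divergence training beats every reweighting (Theorem 5.2). For small $\varepsilon$, this determines the logarithm of the largest gain up to a universal constant for log-concave modes, for all $k$ and $d$.
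- We show that keeping or discarding whole modes can lose a factor exponential in $d$, already for two Gaussian modes (Proposition 5.4).
- We extend the upper bound to Gaussian mixture models and, for a single log-concave mode, to generators with few nonlinear units (Section 6).

## 2 Related works

**Controlling precision and recall:** PR curves were introduced by Sajjadi et al. [2] and extended by Simon et al. [3]. Verine et al. [1] optimize them directly, whereas DeVries et al. [4] improve sample quality by filtering the training set. The influence of the divergence on the modes that a model covers is studied by Minka [5] and by Li and Farnia [6]. These works do not bound the advantage of optimizing a point of the PR curve over reweighted likelihood training.

**Reweighting and complete classes:** For convex losses, every Pareto-optimal vector of *expected* group losses minimizes a weighted average. This principle goes back to Wald [7] and appears in group-robust learning [8]. It does not settle Question 1. A PR curve depends on the quantiles of the log-likelihood ratio, and these can lie at distance of order $\sqrt d$ from its mean even within one Gaussian mode. Our main theorem is an approximate complete class theorem for the quantiles.

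**Competitive optimality of maximum likelihood:** The closest earlier result that we know is due to Li [9]. For a *convex* class of densities, the ML fit $q^*$ satisfies $\mathbb E_P[q/q^*]\le1$ for every $q$ in the class, so $P(q>q^*/\varepsilon)\le\varepsilon$. This can fail for misspecified non-convex classes [10], and the Gaussians are not a convex class. The usual substitute is the central condition $\mathbb E_P[(q/q^*)^\eta]\le1$ of [11]. For Gaussian models of a Laplace target, it fails for every $\eta>0$.

**Gaussian approximation of log-concave measures:** Meckes and Meckes [12] compare distances to the Gaussian, with constants that depend on the dimension. Dimension-free comparisons of Rényi divergences for strongly log-concave measures appear in [13]. These results compare several divergences to one reference measure. We compare all Gaussian models along the whole PR curve, for targets with several modes.

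Our proofs borrow resilience from robust statistics [14], conditional value at risk [15], Nash's fixed-point map [16], and the standard passage from the Poincaré inequality to higher moments (see [21]).

## 3 Background

**Notation:** Distributions on $\mathbb R^d$ have densities, written in lower case. Gaussian models are non-degenerate. The simplex of weights on $k$ modes is $\Delta_k$. The letters $c,C$ denote positive universal constants whose values may change. We set $\psi(s)=\frac12(s-1-\log s)$.

### 3.1 Precision-recall curves

For a target $P$, a model $Q$ and $\lambda>0$, recall and precision are

$$\beta_\lambda(P\|Q)=\int\min(p,q/\lambda),\qquad \alpha_\lambda(P\|Q)=\lambda\,\beta_\lambda(P\|Q).$$

By [1], the PR-divergence equals $\mathcal D_{\lambda\text{-PR}}(P\|Q)=\min(1,\lambda)-\alpha_\lambda(P\|Q)$. Training at $\lambda$ therefore maximizes $\beta_\lambda$. Recall is non-increasing in $\lambda$. At a given recall, a factor lost in $\lambda$ is the same factor lost in precision.

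### 3.2 Gaussian models

If $\mu$ has a density and finite second moments, $G_\mu$ denotes the Gaussian with the same mean and covariance. It is the ML fit, meaning that it minimizes $\mathrm{KL}(\mu\|Q)$ over Gaussians $Q$.

PR curves and KL divergences are invariant under diffeomorphisms. Our results for Gaussian models thus also cover a frozen normalizing flow whose latent mean and covariance are fine-tuned, provided the assumptions on the modes hold in latent space.

### 3.3 Log-concave distributions

A distribution is *log-concave* if the logarithm of its density is concave, with the value $-\infty$ allowed. It is *isotropic* if it has mean zero and identity covariance. Marginals of log-concave distributions are log-concave. We use three results, each with a universal constant.

- **KLS theorem** [17, Theorem 1.1]. If $P$ is isotropic and log-concave, then $\operatorname{Var}_Pf\le C_0\,\mathbb E_P|\nabla f|^2$ for all locally Lipschitz $f$.
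- **Slicing theorem** [18], in its functional form. An isotropic log-concave density on $\mathbb R^n$ is bounded by $C_1^n$. We take $C_1\ge1$.
- **Carbery–Wright inequality** [20]. If $P$ is log-concave and $f\ne0$ is a polynomial of degree at most two, then $P(|f|\le a)\le C\,(a/\|f\|_{L^2(P)})^{1/2}$ for all $a>0$.

Reference [17] is a recent preprint. Using Klartag's earlier bound $C_0\le C\log(2d)$ [19] in its place multiplies the exponent in Theorem 4.5(a) by $\log(2d)$. The results for Gaussian modes and the constructions of Section 5 use none of these three theorems.

## 4 Precision-recall trade-offs by reweighted maximum likelihood

In this section we address Question 1. The target is $P=\sum_{j=1}^kw_jP_j$. We call the $P_j$ its *modes*. They may overlap, and one can think of them as class-conditional distributions.

### 4.1 A domination theorem

**Definition 4.1 (Reweighted fit).** For $v\in\Delta_k$, let $P_v=\sum_jv_jP_j$ and $Q_v=G_{P_v}$.

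The fit $Q_v$ is an explicit function of $v$ and of the first two moments of the modes. Our bound depends on how far the ML fit of a single mode can move when only a fraction $\varepsilon$ of that mode is kept.

**Definition 4.2 (Selection modulus).** For $\varepsilon\in(0,1)$, let

$$\omega(P,\varepsilon)=\sup\{\mathrm{KL}(G_\mu\|G_P):\ \mu\text{ a probability measure with }\mu\le P/\varepsilon\}.$$

**Theorem 4.3 (Domination by a reweighted fit).** *Let $P_1,\dots,P_k$ have densities on $\mathbb R^d$ and finite second moments. Suppose that $\omega(P_j,\varepsilon)\le\omega<\infty$ for all $j$, and set $t=\min(k,d+1)\,\omega$. For every Gaussian $Q$ there is $v\in\Delta_k$ such that*

$$P_j\big(q>e^t q_v\big)\le\varepsilon\qquad\text{for all }j.\tag{1}$$

*Consequently, for every mixture $P$ of these modes and every $\lambda>0$,*

$$\beta_\lambda(P\|Q)\le\beta_{\lambda e^{-t}}(P\|Q_v)+\varepsilon.\tag{2}$$

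The same weights serve all values of $\lambda$. The proof, in Appendix A.1, has two steps. A fixed-point argument finds weights under which the advantage of $Q$ on its best $\varepsilon$-fraction of any mode is at most the weighted average of these advantages. We then bound that average by a subadditivity property of Gaussian fits, in which the weights and the positions of the modes cancel.

### 4.2 Gaussian and log-concave modes

**Proposition 4.4 (Dimension-free selection modulus).** *Let $\varepsilon\in(0,1)$. If $P$ is Gaussian, then $\omega(P,\varepsilon)\le\log(1/\varepsilon)$. If $P$ is log-concave, then $\omega(P,\varepsilon)\le C\log^2(2/\varepsilon)$.*

The proof is in Appendix A.2. It gives the first two cases of our main bound. The third is proved in Appendix A.3.

**Theorem 4.5 (Limit of PR-divergence training).** *Let $\varepsilon\in(0,1)$ and $r=\min(k,d+1)$. For every Gaussian $Q$ there is $v\in\Delta_k$ for which (1) and (2) hold, with*

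- *(a) $t=Cr\log^2(2/\varepsilon)$ if the modes are log-concave;*
- *(b) $t=r\log(1/\varepsilon)$ if the modes are Gaussian;*
- *(c) $t=\log(1/\varepsilon)$ if the modes are Gaussian with a common covariance.*

This is a lower bound on the PR-divergence that any training method can reach with a Gaussian model. For $\lambda\le1$ and $\lambda'=\lambda e^{-t}$, it gives

$$\inf_{Q\text{ Gaussian}}\frac{\mathcal D_{\lambda\text{-PR}}(P\|Q)}{\lambda}\ \ge\ \inf_{v\in\Delta_k}\frac{\mathcal D_{\lambda'\text{-PR}}(P\|Q_v)}{\lambda'}-\varepsilon .$$

The theorem also covers small recall. If a Gaussian reaches the point $(\alpha,\beta)$, take $\varepsilon=\beta/2$. Some reweighted fit then has recall at least $\beta/2$ and precision at least $e^{-t}\alpha/2$.

When $k=1$ there is nothing to reweight. At a fixed recall tolerance, plain ML is then within a constant factor of every Gaussian on every log-concave target, even when all the precisions involved are exponentially small in $d$.

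## 5 The gain of PR-divergence training

We now address Question 2. To make the lower bound as strong as possible, we let the weights depend on $\lambda$.

**Definition 5.1 (Worst-case gain).** Let $A_{\rm LC}(k,d,\varepsilon)$ be the infimum of the $t\ge0$ with the following property: for every mixture $P$ of $k$ log-concave modes in $\mathbb R^d$, every Gaussian $Q$ and every $\lambda>0$, some $v\in\Delta_k$ satisfies (2). Define $A_{\rm G}(k,d,\varepsilon)$ in the same way for Gaussian modes.

**Theorem 5.2 (A target that defeats every reweighting).** *There is a universal $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $k,d\ge1$. Set $L=\log(1/\varepsilon)$, $n=\min(k,d)$ and $\lambda=(4eL^3)^{-n/2}$. There are a mixture $P$ of $k$ log-concave modes in $\mathbb R^d$ and a Gaussian $Q$ such that*

$$\beta_\lambda(P\|Q)\ge1-\varepsilon\qquad\text{and}\qquad\sup_{v\in\Delta_k}\beta_{\lambda e^{-t}}(P\|Q_v)\le1-3\varepsilon,$$

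*with $t=\frac14nL^2-CnL\log L$. The same holds for Gaussian modes with $t=(n-1)L-Cn\log L$.*

The modes are thin needles along the coordinate axes. A reweighted fit has total variance about one to share among $n$ axes, so its density is very small at the tips of some needles. A PR-trained Gaussian can widen all axes at a moderate cost. The proof is in Appendix B.1. Combining it with Theorem 4.5 answers Question 2.

**Corollary 5.3 (Size of the gain).** *For $\varepsilon\le\varepsilon_0$ and all $k,d\ge1$, with $n$ and $L$ as above,*

$$c\,nL^2\le A_{\rm LC}(k,d,\varepsilon)\le C\,nL^2,$$

$$(n-1)L-Cn\log L\le A_{\rm G}(k,d,\varepsilon)\le\min(k,d+1)\,L.$$

It is tempting to describe the trade-off as a choice of which modes to drop. The next example shows that fractional weights are needed. Its proof is in Appendix B.2.

**Proposition 5.4 (Dropping modes is not enough).** *Let $P_1=\mathcal N(0,I_d)$, $P_2=\mathcal N(0,4I_d)$ and $P=\frac12(P_1+P_2)$. As $d\to\infty$, the fit with weights $(0.6,0.4)$ has recall tending to $1$ at $\lambda=e^{-0.125d}$. Each of $G_P$, $G_{P_1}$ and $G_{P_2}$ has recall tending to $1/2$ even at $\lambda=e^{-0.15d}$.*

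Viewing this $P$ as a single mode also shows that log-concavity cannot simply be dropped from Theorem 4.5(a).

## 6 Extensions

The proofs for this section are in Appendix C.

**Mixture models:** Each component of a Gaussian mixture can be replaced by a reweighted fit.

**Corollary 6.1.** *Let $Q=\sum_{l=1}^M\pi_lQ^{(l)}$ be a mixture of Gaussians. In each case of Theorem 4.5 there are $v^1,\dots,v^M\in\Delta_k$ such that (1) and (2) hold with $\sum_l\pi_lQ_{v^l}$ in place of $Q_v$, and with $t$ evaluated at $\varepsilon/M$.*

**Nonlinear generators:** A *generator with $N$ units* takes a standard Gaussian latent vector of any dimension. Each unit applies a measurable scalar function to an affine combination of the latent vector and the earlier units. The output is affine in the latent vector and the units. This includes ReLU networks of any depth, with skip connections and unbounded weights.

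**Proposition 6.2.** *Let $P$ be log-concave and $\varepsilon\in(0,1)$. Suppose that the output law $Q$ of a generator with $N$ units has a density. Then, for all $\lambda>0$,*

$$\beta_\lambda(P\|Q)\le\beta_{\lambda e^{-t}}(P\|G_P)+\varepsilon,\qquad t=C\big(N+\log^2(2/\varepsilon)\big).$$

*The linear dependence on $N$ cannot be improved.*

**Comparison at the same trade-off parameter:** For one mode, the shift in $\lambda$ can be removed when the log-likelihood ratio has large variance.

**Proposition 6.3.** *Let $P$ be log-concave and $V=\operatorname{Var}_P\log(p/g_P)$. For every Gaussian $Q$ and every $\lambda>0$,*

$$\beta_\lambda(P\|Q)\le\beta_\lambda(P\|G_P)+C\,\frac{\log(2+V)}{(1+V)^{1/4}}.$$

For the uniform distribution on a cube, $V=d/5$. On this target, the recall gained over ML by training a Gaussian at $\lambda$ tends to zero as $d\to\infty$, uniformly in $\lambda$.

## 7 Conclusion

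For Gaussian models of log-concave mixtures, tuning $k-1$ weights and maximizing the likelihood reproduces every attainable PR curve, up to a recall tolerance $\varepsilon$ and a dimension-free factor. What PR-divergence training adds can nevertheless be exponential in $\min(k,d)$, and we determined the order of the exponent for small $\varepsilon$.

These are population statements. They take the decomposition into modes as given, and the weights come from a fixed-point theorem. The matching example has recall close to one, so better bounds may hold at small recall. We have not determined the optimal dependence on $M$ in Corollary 6.1. Whether a similar theorem holds for deep generators on multimodal targets remains open.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.3

We begin with the subadditivity property.

**Lemma A.1.** *Let $\mu_j$ and $P_j$ have densities and finite second moments, with $\mathrm{KL}(G_{\mu_j}\|G_{P_j})\le\omega$ for $j=1,\dots,k$. For $v\in\Delta_k$ and $\mu_v=\sum_jv_j\mu_j$,*

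$$\mathrm{KL}(G_{\mu_v}\|G_{P_v})\le\min(k,d+1)\,\omega .$$

*Proof.* Write $\tilde x=(1,x)\in\mathbb R^{d+1}$ and $S(\nu)=\mathbb E_\nu[\tilde x\tilde x^\top]$. This matrix is linear in $\nu$. If $\nu$ has mean $m$ and covariance $\Sigma$, the Schur complement formulas give

$$\det S(\nu)=\det\Sigma,\qquad \tilde x^\top S(\nu)^{-1}\tilde x=1+(x-m)^\top\Sigma^{-1}(x-m).$$

Substituting into the formula for the KL divergence between Gaussians yields

$$\mathrm{KL}(G_\mu\|G_\nu)=\mathrm{KL}\big(\mathcal N(0,S(\mu))\,\big\|\,\mathcal N(0,S(\nu))\big)=\sum_{i=1}^{d+1}\psi(s_i),\tag{3}$$

where the $s_i$ are the eigenvalues of $S(\nu)^{-1}S(\mu)$.

The map $(z_1,\dots,z_k)\mapsto\sum_j\sqrt{v_j}\,z_j$ sends $\bigotimes_j\mathcal N(0,S(\mu_j))$ to $\mathcal N(0,S(\mu_v))$. It also sends $\bigotimes_j\mathcal N(0,S(P_j))$ to $\mathcal N(0,S(P_v))$. By (3) and the data-processing inequality,

$$\mathrm{KL}(G_{\mu_v}\|G_{P_v})\le\sum_j\mathrm{KL}(G_{\mu_j}\|G_{P_j})\le k\omega .$$

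For the other bound, the set $\{\psi\le\omega\}$ is an interval $[a,b]$. Since $\psi\ge0$, equation (3) gives $aS(P_j)\preceq S(\mu_j)\preceq bS(P_j)$ for each $j$. Averaging gives $aS(P_v)\preceq S(\mu_v)\preceq bS(P_v)$. Each of the $d+1$ terms of (3) for the pair $(\mu_v,P_v)$ is therefore at most $\omega$. ∎

**Choice of the weights.** Fix a Gaussian $Q$. For $v\in\Delta_k$ define

$$h_v=\log\frac q{q_v},\qquad\varphi_j(v)=\sup_{\mu\le P_j/\varepsilon}\mathbb E_\mu h_v,\qquad\bar\varphi(v)=\sum_jv_j\varphi_j(v),$$

where the supremum is over probability measures. The covariance of $P_v$ is positive definite on the whole simplex. Hence $h_v$ is a polynomial of degree at most two whose coefficients are continuous in $v$. Each $\varphi_j$ is finite, and it is continuous because

$$|\varphi_j(v)-\varphi_j(v')|\le\varepsilon^{-1}\,\mathbb E_{P_j}|h_v-h_{v'}|.$$

Let $c_j(v)=\max(\varphi_j(v)-\bar\varphi(v),0)$. By Brouwer's theorem, the map

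$$v\mapsto\Big(\frac{v_j+c_j(v)}{1+\sum_ic_i(v)}\Big)_{j\le k}$$

has a fixed point $v\in\Delta_k$. At this point $c_j=v_j\sum_ic_i$ for all $j$. Some index with $v_j>0$ satisfies $\varphi_j\le\bar\varphi$, and so has $c_j=0$. Thus $\sum_ic_i=0$, which means

$$\varphi_j(v)\le\bar\varphi(v)\qquad\text{for every }j.\tag{4}$$

This includes the modes with $v_j=0$.

**Bound on the average.** Take any probability measures $\mu_j\le P_j/\varepsilon$. They have densities and finite second moments. Since $h_v$ has degree at most two, its mean under $\mu_v$ equals its mean under $G_{\mu_v}$. By Lemma A.1,

$$\sum_jv_j\,\mathbb E_{\mu_j}h_v=\mathbb E_{G_{\mu_v}}h_v=\mathrm{KL}(G_{\mu_v}\|Q_v)-\mathrm{KL}(G_{\mu_v}\|Q)\le t.$$

Taking the supremum over each $\mu_j$ gives $\bar\varphi(v)\le t$. By (4), $\varphi_j(v)\le t$ for all $j$.

**Conclusion.** Suppose that $P_j(h_v>t)>\varepsilon$. The conditional law $\mu=P_j(\,\cdot\mid h_v>t)$ then satisfies $\mu\le P_j/\varepsilon$ and $\mathbb E_\mu h_v>t$, which contradicts $\varphi_j(v)\le t$. This proves (1).

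It follows that $P(h_v>t)\le\varepsilon$ for every mixture $P$ of the modes. Therefore

$$\int\min(p,q/\lambda)\le\int_{\{h_v\le t\}}\min(p,e^tq_v/\lambda)+P(h_v>t)\le\beta_{\lambda e^{-t}}(P\|Q_v)+\varepsilon.\qquad∎$$

### A.2 Proof of Proposition 4.4

Let $\mu\le P/\varepsilon$. If $P$ is Gaussian, then $\log(g_\mu/p)$ has degree at most two, and Jensen's inequality gives

$$\mathrm{KL}(G_\mu\|P)=\mathbb E_\mu\log\frac{g_\mu}p\le\log\mathbb E_\mu\frac{g_\mu}p\le\log\frac1\varepsilon.$$

Now let $P$ be log-concave. By affine invariance we may assume that it is isotropic. Let $m$ and $\Sigma$ be the mean and covariance of $\mu$, and let $s_1,\dots,s_d$ be the eigenvalues of $\Sigma$. We must bound

$$2\,\mathrm{KL}(G_\mu\|G_P)=|m|^2+\sum_i(s_i-1-\log s_i).\tag{5}$$

Set $b=2+\log(1/\varepsilon)$ and $\Lambda=b\sqrt{2C_0}$, and write $\|\cdot\|_b$ for the norm of $L^b(P)$.

**A moment inequality.** Let $f$ be locally Lipschitz, with $f$ and $\nabla f$ of polynomial growth. Let $f_0$ be $f$ minus a median of $f$, and let $u=\operatorname{sign}(f_0)|f_0|^{b/2}$. Zero is a median of $u$, so $(\mathbb Eu)^2\le\operatorname{Var}u$. The KLS theorem and Hölder's inequality give

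$$\|f_0\|_b^b=\mathbb Eu^2\le2\operatorname{Var}u\le\frac{C_0b^2}2\,\mathbb E\big[|f_0|^{b-2}|\nabla f|^2\big]\le\frac{C_0b^2}2\,\|f_0\|_b^{b-2}\,\|\nabla f\|_b^2.$$

Since $\|f-\mathbb E_Pf\|_b\le2\|f_0\|_b$, we obtain

$$\|f-\mathbb E_Pf\|_b\le\Lambda\|\nabla f\|_b.\tag{6}$$

Since $\mu\le P/\varepsilon$ and $\varepsilon^{-1/b}\le e$, this implies

$$|\mathbb E_\mu f-\mathbb E_Pf|\le e\Lambda\|\nabla f\|_b.\tag{7}$$

**Mean and covariance.** Applying (7) to linear functions gives $|m|\le e\Lambda$. Let $H$ be symmetric with operator norm at most one. Applying (6) to $x\mapsto|Hx|$ gives $\|Hx\|_b\le\|H\|_F+\Lambda$. Applying (7) to $x^\top Hx$ then gives

$$\operatorname{tr}\big(H(\Sigma-I)\big)\le2e\Lambda(\|H\|_F+\Lambda)+|m|^2\le2e\Lambda\|H\|_F+13\Lambda^2.$$

Choose $H$ with the same eigenvectors as $\Sigma$ and with eigenvalues $\min(s_i-1,1)$. The left side becomes

$$U=\sum_i\min\big((s_i-1)^2,|s_i-1|\big),$$

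and $\|H\|_F^2\le U$. Hence $U\le2e\Lambda\sqrt U+13\Lambda^2$, which yields $U\le56\Lambda^2$.

For $s>1/2$ we have $s-1-\log s\le\min((s-1)^2,|s-1|)$. The eigenvalues above $1/2$ thus contribute at most $U$ to (5).

**Small eigenvalues.** Let $J=\{i:s_i\le1/2\}$ and $n=|J|$, so that $n\le4U$. Suppose $n\ge1$, and project onto the span of the corresponding eigenvectors. The marginal of $P$ is isotropic and log-concave. By the slicing theorem, the marginal of $\mu$ has density at most $C_1^n/\varepsilon$.

The differential entropy of this marginal is therefore at least $-n\log C_1-\log(1/\varepsilon)$. It is also at most $\frac12\sum_{i\in J}\log(2\pi es_i)$, the entropy of the Gaussian with the same covariance. Consequently,

$$\sum_{i\in J}(s_i-1-\log s_i)\le\sum_{i\in J}\log\frac1{s_i}\le2\log\frac1\varepsilon+4U\log(2\pi eC_1^2).$$

All three contributions to (5) are at most $C\log^2(2/\varepsilon)$. ∎

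### A.3 Proof of Theorem 4.5

Cases (a) and (b) follow from Theorem 4.3 and Proposition 4.4.

For (c), change coordinates so that $P_j=\mathcal N(m_j,I)$, and take the weights $v$ satisfying (4). By the last step of Appendix A.1, it suffices to show that $\bar\varphi(v)\le\log(1/\varepsilon)$.

Let $Z\sim\mathcal N(0,I)$ and $F(y)=\log\mathbb E\,e^{h_v(y+Z)}$. The covariance $\Sigma_v$ of $Q_v$ satisfies $\Sigma_v\succeq I$, so $\nabla^2h_v=\Sigma_v^{-1}-\Sigma_Q^{-1}\prec I$. The Gaussian integral defining $F$ therefore converges, and $F$ is a polynomial of degree at most two. For $\mu\le P_j/\varepsilon$, Jensen's inequality gives

$$\mathbb E_\mu h_v\le\log\mathbb E_\mu e^{h_v}\le\log(1/\varepsilon)+F(m_j).$$

Let $Y$ be a possibly degenerate Gaussian vector, independent of $Z$, with the same mean and covariance as $\sum_jv_j\delta_{m_j}$. Then $Y+Z\sim Q_v$, and

$$\sum_jv_jF(m_j)=\mathbb EF(Y)\le\log\mathbb Ee^{F(Y)}=\log\mathbb E_{Q_v}\frac q{q_v}=0.$$

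Hence $\bar\varphi(v)\le\log(1/\varepsilon)$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.2

It suffices to treat $k=d=n$. If $k>n$, we repeat modes and split their weights, which changes neither $P$ nor the family of fits. If $d>n$, we append independent standard Gaussian coordinates to all modes and to $Q$, which changes no recall. Throughout, $L$ exceeds a large universal constant.

**The target.** Let $\rho$ be the standard Gaussian density or the Laplace density $2^{-1/2}e^{-\sqrt2|x|}$. Both have mean zero, variance one and $\rho\le1$. Set $W(x)=x^2/2$ in the first case and $W(x)=\sqrt2|x|$ in the second, so that $\sqrt{2\pi}\,\rho\ge e^{-W}$.

Let $\delta^2=1/(nL)$. Under $P_j$ the coordinates are independent, $x_j$ has density $\rho$, and the other coordinates are $\mathcal N(0,\delta^2)$. Let $P=\frac1n\sum_jP_j$.

**A good Gaussian.** We have $P_j(x_j^2>2L^2)\le e^{-2L}\le\varepsilon/2$. Markov's inequality applied to $\exp(\sum_{i\ne j}x_i^2/4\delta^2)$ gives

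$$P_j\Big(\sum_{i\ne j}x_i^2>2L^2\Big)\le2^{n/2}e^{-nL^3/2}\le\varepsilon/2.$$

Thus $P(|x|\le2L)\ge1-\varepsilon$. Take $Q=\mathcal N(0,\frac{4L^2}nI)$. On this ball, $q\ge(8\pi eL^2/n)^{-n/2}$. Since $2\pi\delta^2\le1$, we also have everywhere

$$p\le(2\pi\delta^2)^{-(n-1)/2}\le(2\pi\delta^2)^{-n/2}.$$

So $q/p\ge(4eL^3)^{-n/2}=\lambda$ on the ball, and $\beta_\lambda(P\|Q)\ge1-\varepsilon$.

**The reweighted fits.** Fix $v\in\Delta_n$. Then $Q_v$ is centered, with diagonal covariance

$$s_j=v_j+(1-v_j)\delta^2\in[\delta^2,1].$$

Call $j$ *light* if $v_j\le(1+1/L)/n$. Since the weights sum to one, at least a fraction $1/(L+1)\ge1/(2L)$ of the indices are light. For these, $s_j\le(1+2/L)/n$, and so $1/s_j\ge n(1-2/L)$.

Choose $z$ such that $\int_{|x|\ge z}\rho=16L\varepsilon$. For large $L$ we have $z\ge\sqrt2$. Define

$$E_j=\Big\{|x_j|\ge z,\ \sum_{i\ne j}x_i^2\le2n\delta^2\Big\},\qquad E=\bigcup_{j\text{ light}}E_j.$$

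Independence and Markov's inequality give $P_j(E_j)\ge8L\varepsilon$. Hence $P(E)\ge\frac1n\sum_{j\text{ light}}P_j(E_j)\ge4\varepsilon$.

On $E_j$ we have

$$p(x)\ge\tfrac1n\,\rho(x_j)\,(2\pi\delta^2)^{-(n-1)/2}e^{-n},\qquad q_v(x)\le(2\pi\delta^2)^{-n/2}e^{-x_j^2/(2s_j)}.$$

The function $x^2/(2s_j)-W(x)$ is non-decreasing on $[z,\infty)$, because $s_j\le1$ and $z\ge\sqrt2$. It follows that on $E$,

$$\frac{q_v}p\le\frac{ne^n}\delta\,e^{-T},\qquad\text{where}\quad T=n\Big(1-\frac2L\Big)\frac{z^2}2-W(z).$$

Set $\lambda'=4ne^n\delta^{-1}e^{-T}$, which does not depend on $v$. Then $q_v/\lambda'\le p/4$ on $E$, so

$$\beta_{\lambda'}(P\|Q_v)\le1-\tfrac34P(E)\le1-3\varepsilon.$$

**Size of the gap.** From the definitions, $\log(\lambda/\lambda')\ge T-Cn\log L$.

- In the Gaussian case, the standard tail bounds give $L-C\log L\le z^2/2\le L$. Hence $T\ge(n-1)L-Cn\log L$.
- In the Laplace case, $z=(L-\log(16L))/\sqrt2$. Hence $T\ge\frac14nL^2-CnL\log L$.

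For the values of $t$ in the theorem we thus have $\lambda e^{-t}\ge\lambda'$. Recall is non-increasing in the trade-off parameter, which completes the proof. ∎

### B.2 Proof of Proposition 5.4

Write $\sigma_1^2=1$ and $\sigma_2^2=4$, and let $Q=\mathcal N(0,sI_d)$. We have $p\ge p_j/2$ everywhere, and Markov's inequality gives $P_j(p>d\,p_j)\le1/d$. By the law of large numbers, $d^{-1}\log(p/q)$ therefore converges in $P_j$-probability to $\psi(\sigma_j^2/s)$. For any $a$ different from these two limits,

$$\beta_{e^{-ad}}(P\|Q)=\mathbb E_P\min(1,e^{ad}q/p)\ \longrightarrow\ \tfrac12\,\#\{j:\psi(\sigma_j^2/s)<a\}.$$

The four fits give the following values, rounded to three decimals.

| Weights | $s$ | $\psi(1/s)$ | $\psi(4/s)$ |
|---|---|---|---|
| $(1,0)$ | 1 | 0 | 0.807 |
| $(0.6,0.4)$ | 2.2 | 0.122 | 0.110 |
| $(0.5,0.5)$ | 2.5 | 0.158 | 0.065 |
| $(0,1)$ | 4 | 0.318 | 0 |

Take $a=0.125$ for the second row and $a=0.15$ for the others. ∎

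## C Proofs for Section 6

### C.1 Proof of Corollary 6.1

Apply Theorem 4.5 to each $Q^{(l)}$ with tolerance $\varepsilon/M$. Under each $P_j$, all the inequalities $q^{(l)}\le e^tq_{v^l}$ hold together with probability at least $1-\varepsilon$. Summing them with weights $\pi_l$ gives (1), and (2) follows as in Appendix A.1. ∎

### C.2 Proof of Proposition 6.2

**Structure of the output.** The units depend on the latent vector $Z$ only through $N$ linear forms. Write $Z=Z_1+Z_2$, where $Z_1$ is the orthogonal projection onto their span. If $u(Z_1)\in\mathbb R^N$ is the vector of units, the output has the form

$$X=\underbrace{AZ_2+x_0}_{Y}+\underbrace{AZ_1+Bu(Z_1)}_{R}.$$

Here $Y$ is Gaussian, possibly degenerate. The vector $R$ is independent of $Y$ and lies in a fixed subspace $E$ of dimension $n\le2N$.

Let $\Pi$ be the orthogonal projection onto $E^\perp$. Then $\Pi X=\Pi Y$ is Gaussian, and it is non-degenerate because $X$ has a density. By Gaussian regression, there is a linear map $K:E^\perp\to E$ such that $(I-\Pi)Y-K\Pi Y$ is independent of $\Pi Y$. In the invertible linear coordinates

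$$y=(I-\Pi)x-K\Pi x,\qquad z=\Pi x,$$

the density of $Q$ is therefore a product $q_1(y)g(z)$, with $g$ Gaussian.

**Comparison with the ML fit.** Work in these coordinates. Let $p_1$ and $g_1$ be the $y$-marginals of $P$ and $G_P$. Then

$$\frac q{g_P}=\frac{q_1(y)}{p_1(y)}\cdot\frac{p_1(y)}{g_1(y)}\cdot\frac{g_1(y)g(z)}{g_P(y,z)}.$$

We bound each factor outside a set of $P$-probability at most $\varepsilon/3$.

- The first factor has mean at most one, so Markov's inequality bounds it by $3/\varepsilon$.
- For the second, $p_1$ is log-concave and $g_1$ is its ML fit. After an affine change of $y$ that makes $p_1$ isotropic, the slicing theorem gives $p_1/g_1\le(C_1\sqrt{2\pi})^ne^{|y|^2/2}$. With $b$ and $\Lambda$ as in Appendix A.2, inequality (6) gives $\|y\|_b\le\sqrt n+\Lambda$. So $|y|\le e(\sqrt n+\Lambda)$, except with probability $e^{-b}\le\varepsilon/3$.
- The third is the ratio of a Gaussian density to $g_P$. Theorem 4.5(a) with $k=1$ bounds it by $\exp(C\log^2(6/\varepsilon))$.

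Thus $P(q>e^tg_P)\le\varepsilon$ with $t=C(N+\log^2(2/\varepsilon))$. The bound on recall follows as in Appendix A.1.

**Optimality in $N$.** Let $P$ be uniform on $[-\sqrt3,\sqrt3]^N$. It is generated exactly by $N$ units whose activation is the Gaussian distribution function, which gives recall one at $\lambda=1$. The fit $G_P=\mathcal N(0,I_N)$ gives the cube mass at most $0.92^N$, so $\beta_{e^{-t}}(P\|G_P)\le e^t\,0.92^N$. Reaching recall $1-\varepsilon$ requires $t\ge cN+\log(1-\varepsilon)$. ∎

### C.3 Proof of Proposition 6.3

Let $(X,Y)$ have the log-concave density $e^{-y}\mathbf 1\{y\ge-\log p(x)\}$ on $\mathbb R^{d+1}$. Then $X\sim P$, and $\xi=Y+\log p(X)$ is a standard exponential variable independent of $X$. Consider

$$F=-Y-\log g_P(X)=\log\frac{p(X)}{g_P(X)}-\xi .$$

This is a polynomial of degree two in $(X,Y)$, with variance $1+V$. Conditioning on $X$ gives, for every real $u$,

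$$\Pr(F\le u)=\mathbb E_P\min(1,e^ug_P/p)=\beta_{e^{-u}}(P\|G_P).$$

Take $u=\log(1/\lambda)$. Since $\|F-u\|_2\ge\sqrt{1+V}$, the Carbery–Wright inequality yields

$$\beta_{\lambda e^{-t}}(P\|G_P)-\beta_\lambda(P\|G_P)\le\Pr(|F-u|\le t)\le C\sqrt t\,(1+V)^{-1/4}.$$

Combining this with Theorem 4.5(a) for $k=1$ and $\varepsilon=(2+V)^{-1/4}$ proves the claim. ∎
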